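# Approximating Soft Repairs for Arbitrary Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft repairing asks for a subset of a database that minimizes the weight of the deleted facts plus the weight of the remaining violations of functional dependencies (FDs). Carmeli, Grohe, Kimelfeld, Livshits and Tibi solved the problem exactly for two families of FD sets and gave a 3-approximation for the rest. Known algorithms for generalized vertex cover give ratio 2. We show that, for all sufficiently large $n$, every fixed FD set over $n$ attributes admits a deterministic polynomial-time approximation with ratio $2-(\log_2 n-6\log_2\log_2 n)/n$. Under the Unique Games Conjecture, the ratio $2-(\log_2 n)/n$ is NP-hard to achieve for an explicit FD set over $n$ attributes, even with unit weights. We also extend the exact algorithms: every union of $m$ polynomial-time solvable FD sets admits ratio $2-2^{1-m}$.

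## 1 Introduction

Integrity constraints that are mined from data, or supplied by a domain expert, usually have exceptions. One way to accommodate the exceptions is to put a price on each violation and on each deleted fact. A cheapest subset of the database is then a most probable world of a probabilistic model of unclean data [2]. For Functional Dependencies (FDs), Carmeli, Grohe, Kimelfeld, Livshits and Tibi [1] call the task of finding such a subset *soft repairing*. As in their work, we fix the schema and the FDs, and the input consists of the database and the weights.

When violations are forbidden, the task is to find a weighted cardinality repair. Livshits, Kimelfeld and Roy [3] proved that every FD set $\Delta$ makes this problem either tractable or APX-complete. Miao et al. [4] obtained the approximation ratio $2-2^{1-|\Delta|}$ for cardinality repairs, and hardness below $17/16$ for most of the intractable sets.

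For soft FDs, Carmeli et al. gave exact algorithms for a single FD, for a generalization of that case, and for matching constraints. For all other FD sets they gave a 3-approximation. Ratio 2 follows from earlier work, because soft repairing is a case of *generalized vertex cover*, in which an edge may be left uncovered for a penalty [5]. The better ratios of Bar-Yehuda, Hermelin and Rawitz [6] depend on the degree or the size of the graph. They tend to 2 on large databases, even when the FDs are fixed. We know of no earlier result that gives every fixed set of soft FDs a constant ratio below 2.

How far below 2 can one go? Our main result answers this question asymptotically, for the worst FD set over $n$ attributes. Assuming the Unique Games Conjecture [8] and $\mathrm P\ne\mathrm{NP}$, the best polynomial-time ratio is
$$2-\frac{\log n}{n}+O\Big(\frac{\log\log n}{n}\Big),$$
where $\log$ has base 2 throughout. The algorithm needs neither assumption. A proof of the conjecture has been announced in a recent preprint [9]; we keep it as an explicit hypothesis.

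The algorithm uses the threshold rounding of semidefinite programs due to Karger, Motwani and Sudan [10], which Halperin [11] applied to vertex cover in bounded-degree graphs. In our setting the degrees are unbounded, and a good solution may keep many conflicts. We overcome this with a packing inequality. It rests on the fact that the penalties of FDs with a common left-hand side satisfy the triangle inequality among facts that agree on that side.

The lower bound starts from a gap problem on conjunctions of $k$ literals, obtained by the standard methods of Khot et al. [13] and Austrin, Khot and Safra [12]. The direct encoding of such conjunctions takes about $2k$ attributes. We show that $(1+o(1))\log k$ attributes suffice, by combining secret sharing [14] with concentration of measure. The resulting FD set says that any $\lfloor n/2\rfloor$ of the first $n-1$ attributes determine the last one.

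We also give a bound that is meaningful for small schemas. If $\Delta$ is a union of $m$ tractable FD sets, then soft repairing has a $(2-2^{1-m})$-approximation. This turns the exact algorithms of [1] into algorithms for every FD set. It also carries the ratio of Miao et al. over to soft constraints, with $m$ in place of $|\Delta|$.

Section 2 fixes the notation. Section 3 recalls the known algorithms, states the main theorem, and reduces the problem to balanced instances. Sections 4 and 5 present the two algorithms, Section 6 proves the lower bound, and Section 7 concludes. Three lemmas that follow established techniques are proved in the Appendix.

## 2 Formal Setup

### 2.1 Databases, FDs and Repairs

A *database* $D$ over a relation schema is a finite set of tuples, called *facts*. The restriction of a fact $f$ to a set $X$ of attributes is written $f[X]$. A *pair* is a set of two distinct facts. The pair $\{f,g\}$ *violates* the FD $X\to Y$ if $f[X]=g[X]$ and $f[Y]\ne g[Y]$. Given an FD set $\Delta$, a subset of $D$ is *consistent* if none of its pairs violates an FD of $\Delta$. A largest consistent subset is a *cardinality repair*, and its cost is the number of deleted facts.

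### 2.2 Soft Constraints

Each fact $f$ and each FD $\varphi$ carries a nonnegative rational weight, $w_f$ and $w_\varphi$ respectively. For a pair $e$, let $c(e)$ be the total weight of the FDs that $e$ violates. For $E\subseteq D$, write $w(E)=\sum_{f\in E}w_f$ and $c(E)=\sum_{e\subseteq E}c(e)$, and let $W=w(D)$. Then
$$\operatorname{cost}(E)=W-w(E)+c(E).$$

### 2.3 Problem Definition: Approximate Soft Repairing

Let $\operatorname{opt}$ be the minimum cost of a subset of $D$. For a fixed schema and FD set, an *$\alpha$-approximation* is a deterministic polynomial-time algorithm that receives $D$ and the weights, and returns a subset of cost at most $\alpha\cdot\operatorname{opt}$. The FD set is *tractable* if it has a 1-approximation.

**Example 1.** Over $R(A,B,C)$, let $A\to B$ have weight 2 and $A\to C$ have weight 1. Let the facts $(a,1,1)$, $(a,1,2)$ and $(a,2,2)$ have weights 3, 3 and 1. The optimal subset drops the third fact and keeps one violation of $A\to C$, at total cost 2. Every consistent subset costs at least 4.

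## 3 Preliminary Complexity Analysis

### 3.1 Known Results and the Main Theorem

An *L/C-simplification step* removes the trivial FDs and then erases an attribute $A$ from all remaining FDs. It is allowed if each remaining FD $X\to Y$ has either $A\in X$, or $X=\emptyset$ and $A\in Y$. A *matching constraint* is a set $\{X\to Y,X'\to Y'\}$ such that each of $X\cup Y$, $X'\cup Y'$ and $X\cup X'$ contains all attributes.

**Theorem 2 ([1]).** *Single FDs, sets that can be emptied by L/C-simplification steps, and matching constraints are tractable. Every FD set has a 3-approximation.*

A *unique game* is a bipartite multigraph with a permutation $\pi_e$ of $[N]=\{1,\dots,N\}$ on each edge. A labeling $\Lambda$ of the vertices satisfies $e=(u,v)$ if $\pi_e(\Lambda(v))=\Lambda(u)$. The *value* of the game is the largest fraction of edges satisfied by one labeling. The *Unique Games Conjecture* (UGC) [8] asserts that for every $\eta>0$ there is an $N$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. One may assume that all left vertices have the same degree [16].

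Over the schema $R(A_1,\dots,A_{n-1},B)$, define
$$\Delta_n^*=\{X\to B:\ X\subseteq\{A_1,\dots,A_{n-1}\},\ |X|=\lfloor n/2\rfloor\}.$$

**Theorem 3.** *The following hold for all sufficiently large $n$.*

1. *For every FD set over $n$ attributes, soft repairing has an approximation with ratio $2-(\log n-6\log\log n)/n$.*
2. *Under the UGC, it is NP-hard to approximate soft repairing for $\Delta_n^*$ within $2-(\log n)/n$, even if all weights are 1. The same holds for the cost of a cardinality repair.*

Part 1 is proved in Section 5, and part 2 in Section 6.

### 3.2 Balanced Instances

Assign a number $y_e$ to each pair, and let $d_f=\sum_{e\ni f}y_e$. We write $[P]$ for the indicator of a statement $P$. Since $|e\setminus E|=1+[e\cap E=\emptyset]-[e\subseteq E]$, every subset $E$ satisfies
$$\operatorname{cost}(E)=\sum_{f\notin E}(w_f-d_f)+\sum_e\Big(y_e+y_e[e\cap E=\emptyset]+(c(e)-y_e)[e\subseteq E]\Big).\tag{1}$$

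An instance is *balanced* if it comes with numbers $0\le y_e\le c(e)$ such that $d_f=w_f$ for all $f$. In that case
$$\sum_e y_e=W/2\qquad\text{and}\qquad\operatorname{opt}\ge W/2.\tag{2}$$

The next lemma is a form of the Nemhauser–Trotter theorem [7] for generalized vertex cover; see [5, 6]. Appendix A proves it in the form that we need.

**Lemma 4.** *Fix a schema, an FD set and $\alpha\ge1$. An $\alpha$-approximation for balanced instances yields an $\alpha$-approximation for all instances.*

In Sections 4 and 5 we therefore assume that the input is balanced.

## 4 Algorithm for Unions of Tractable Sets

**Theorem 5.** *If $\Delta$ is the union of $m$ tractable FD sets over the same schema, then soft repairing for $\Delta$ has a $(2-2^{1-m})$-approximation.*

The algorithm computes one random subset for each of the $m$ sets, all with the same marginals, and intersects them. The same ratio occurs in the linear-programming algorithm of Bertsimas, Teo and Vohra [15] for MIN $m$-SAT.

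*Proof.* A subset of a tractable FD set is tractable, since weights may be zero. So we may assume that the $m$ sets partition $\Delta$. Let $c_i$ be the contribution of the $i$th set to $c$.

Consider the linear program whose variables are numbers $x_f$ and probability distributions $\mu_1,\dots,\mu_m$ on the subsets of $D$:
$$\min\ \sum_f w_f(1-x_f)+\sum_i\mathbb E_{E\sim\mu_i}c_i(E)\qquad\text{subject to}\qquad\Pr_{E\sim\mu_i}[f\in E]=x_f\ \text{ for all }i,f.$$
Its value $\operatorname{lp}$ is at most $\operatorname{opt}$. The dual maximizes $\sum_i\sigma_i$ subject to $\sum_i\omega_{i,f}=w_f$ for all $f$, and
$$\sigma_i\le c_i(E)+\sum_{f\notin E}\omega_{i,f}\qquad\text{for all }i\text{ and }E\subseteq D.$$
To minimize the right-hand side over $E$, delete the facts with $\omega_{i,f}<0$, which cannot hurt, and run the exact algorithm for the $i$th set on the rest. This is a separation oracle. Hence the ellipsoid method finds, in polynomial time, an optimal primal solution with supports of polynomial size [17].

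Draw $E_i\sim\mu_i$ independently, and let $E=\bigcap_iE_i$. A fact $f$ belongs to $E$ with probability $x_f^m$. For a pair $e$, let $a_e\ge b_e$ be the $x$-values of its two facts, and let $z_e=\min_i\Pr[e\subseteq E_i]$. Then
$$z_e\ge(a_e+b_e-1)^+\qquad\text{and}\qquad\Pr[e\subseteq E]\le z_eb_e^{m-1},$$
where $s^+=\max(s,0)$. The linear program pays at least $c(e)z_e$ for $e$. Using $c(e)\ge y_e$ and $w_f=d_f$, we obtain
$$\mathbb E\operatorname{cost}(E)-\operatorname{lp}\le\sum_fw_f(x_f-x_f^m)-\sum_ec(e)z_e(1-b_e^{m-1})\le\sum_ey_eH(a_e,b_e),$$
where
$$H(a,b)=a-a^m+b-b^m-(a+b-1)^+(1-b^{m-1}).$$

We claim that $H\le1-2^{1-m}$. If $a+b\ge1$, then
$$H(a,b)=1-a^m-(1-a)b^{m-1}\le1-a^m-(1-a)^m\le1-2^{1-m}.$$
If $a+b<1$, the claim holds because $s\mapsto s-s^m$ is concave on $[0,1]$ and nondecreasing on $[0,1/2]$.

By (2), the expected cost is at most $\operatorname{lp}+(1-2^{1-m})W/2\le(2-2^{1-m})\operatorname{opt}$. As $m$ is fixed, we can try all tuples $(E_1,\dots,E_m)$ from the supports and return the best intersection. ∎

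By Theorem 2, one can always take $m=|\Delta|$ for a nonempty $\Delta$. So every fixed FD set has a ratio below 2.

**Example 6.** The three FD sets singled out in the conclusions of [1] are $\{A\to B,A\to C\}$, $\{A\to B,B\to A\}$ and $\{\emptyset\to A,B\to C\}$, over $R(A,B,C)$. Each has a $3/2$-approximation. So does the APX-complete set $\{A\to B,B\to C\}$.

## 5 Algorithm for Arbitrary Functional Dependencies

**Theorem 7.** *Let $k$ be sufficiently large. If the FDs of $\Delta$ have at most $k$ distinct left-hand sides, then soft repairing for $\Delta$ has an approximation with ratio*
$$2-\frac{\ln\ln k-6\ln\ln\ln k}{\ln k}.$$

Part 1 of Theorem 3 follows by taking $k=2^n$. The fraction then equals $(\log(n\ln2)-6\log\ln(n\ln2))/n$, which is at least $(\log n-6\log\log n)/n$.

If $\operatorname{opt}$ is noticeably larger than $W/2$, the empty subset is good enough. Otherwise, we sample a set of facts with the help of a semidefinite program and then clean the sample. We describe the cleaning first.

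### 5.1 Cleaning a Sample

For each left-hand side $X$, partition $D$ into *blocks* according to the value on $X$. Blocks of different left-hand sides are regarded as different. For facts $f,g$ in a block $\beta$ of $X$, let
$$c_\beta(f,g)=\sum_{Y:\ X\to Y\in\Delta}w_{X\to Y}\,\big[f[Y]\ne g[Y]\big].$$
Each $c_\beta$ is a pseudometric on $\beta$, since it is a nonnegative combination of pseudometrics. Moreover, $c(e)=\sum_{\beta\supseteq e}c_\beta(e)$ and $\sum_\beta w(\beta)\le kW$.

The following lemma bounds a fractional packing of pairs within one block, independently of the size of the block.

**Lemma 8.** *Let $\kappa$ be a pseudometric on a set of facts, and classify the pairs arbitrarily as good or bad. Put*
$$Q=\sum_{\{f,g\}\text{ good}}w_fw_g,\qquad C=\sum_{e\text{ bad}}\kappa(e).$$
*If $0\le p_e\le\kappa(e)$ for all $e$, and $\sum_{e\ni f}p_e\le w_f$ for all $f$, then $\sum_ep_e\le\sqrt{8Q}+64C$.*

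*Proof.* Let $P=\sum_ep_e$, and assume $P>0$. Let $\delta_f=\sum_{e\ni f}p_e$. Since $\sum_f\delta_f=2P$, the sum of $\delta_f\delta_g$ over all pairs is at most $2P^2$.

Call $e=\{f,g\}$ *regular* if $p_e>0$ and $\delta_f\delta_g\le4Pp_e$. The other pairs have total $p$-value at most $2P^2/(4P)=P/2$. So the regular pairs have total $p$-value at least $P/2$.

Call a pair $\{f,g\}$ a *link* if $\delta_f\delta_g\le8P\kappa(f,g)$. We claim that for any regular pairs $e$ and $e'$, possibly equal, some link has one end in $e$ and the other in $e'$.

Let $h$ minimize $\delta_h$ over $e\cup e'$. By symmetry, assume $h\in e$, and write $e'=\{f,g\}$. By the triangle inequality, we may assume $\kappa(h,f)\ge\kappa(f,g)/2>0$. Thus $h\ne f$, and
$$\delta_h\delta_f\le\delta_g\delta_f\le4Pp_{e'}\le4P\kappa(f,g)\le8P\kappa(h,f).$$
This proves the claim.

Now sum $p_ep_{e'}$ over all ordered choices of regular $e$ and $e'$, and charge each term to an ordered link $(h,f)$ with $h\in e$ and $f\in e'$. That link is charged at most $\delta_h\delta_f$. Hence
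$$P^2/4\le2\sum_{\text{links }\{f,g\}}\delta_f\delta_g\le2(Q+8PC).$$
The last step uses $\delta_f\le w_f$ for good links and the definition of a link for bad ones. So $P^2\le8Q+64PC$, which implies the lemma. ∎

**Lemma 9.** *Let $Z\subseteq D$ have its pairs classified as good or bad, and let $r\in(0,1]$ be rational. Let $Q_\beta(Z)$ be the sum of $w_fw_g$ over the good pairs in $\beta\cap Z$, and let $C(Z)$ be the sum of $c(e)$ over the bad pairs in $Z$. In polynomial time we can find $E\subseteq Z$ with*
$$w(E)-c(E)\ge r\Big(w(Z)-2\sum_\beta\sqrt{8Q_\beta(Z)}-128\,r\,C(Z)\Big).$$

*Proof.* We use the greedy packing of Bar-Yehuda and Even [18]. Start with $p=0$ and go over the pairs of $Z$. Raise each $p_e$ as far as the constraints $p_e\le rc(e)$ and $\sum_{e'\ni f}p_{e'}\le w_f$ allow. Let $P=\sum_ep_e$, and let $Z'$ be the set of facts whose constraint is not tight at the end.

Every pair in $Z'$ has $p_e=rc(e)$. Also, $w(Z\setminus Z')$ is at most twice the $p$-value of the other pairs. Therefore
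$$w(Z')-rc(Z')\ge w(Z)-2P.$$

Split each positive $p_e$ among the blocks that contain $e$, in proportion to $c_\beta(e)$. Applying Lemma 8 to each $\beta\cap Z$ with $\kappa=rc_\beta$ gives
$$P\le\sum_\beta\sqrt{8Q_\beta(Z)}+64\,r\,C(Z).$$

Finally, keep each fact of $Z'$ independently with probability $r$. The expectation of $w(E)-c(E)$ is $rw(Z')-r^2c(Z')\ge r(w(Z)-2P)$. The method of conditional expectations finds a subset that is at least this good. ∎

### 5.2 The Semidefinite Program

Put $L=\ln k$, $\ell=\ln L$ and $\gamma=1/\lceil\ell\rceil$. Fix a rational $\varepsilon$ with
$$\ell-5\ln\ell-1\le4\varepsilon L\le\ell-5\ln\ell.$$

The program has unit vectors $v_0$ and $v_f$ for $f\in D$. For $e=\{f,g\}$, let
$$z_e=\tfrac14(v_0+v_f)\cdot(v_0+v_g),\qquad q_e=\tfrac14(v_0-v_f)\cdot(v_0-v_g).$$
We require $z_e,q_e\ge0$ for all pairs, and minimize
$$\sum_e\big(y_eq_e+(c(e)-y_e)z_e\big).$$
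Taking $v_f=v_0$ for kept facts and $v_f=-v_0$ for deleted ones shows, by (1), that the optimum is at most $\operatorname{opt}-W/2$.

We may assume $W>0$. Pairwise orthogonal vectors are strictly feasible, so in polynomial time we can compute a feasible solution within $\varepsilon^2W$ of the optimum [17]. If its value exceeds $\varepsilon W$, then $\operatorname{opt}>(1/2+\varepsilon-\varepsilon^2)W$. In this case we return the empty subset, whose cost is
$$W\le(2-4\varepsilon+12\varepsilon^2)\operatorname{opt}.\tag{3}$$

From now on, the value is at most $\varepsilon W$. Define
$$S=\{f:\ v_0\cdot v_f\ge-2\varepsilon(1+\gamma)\}.$$
If $e=\{f,g\}$ is disjoint from $S$, then $q_e=z_e-(v_0\cdot v_f+v_0\cdot v_g)/2>2\varepsilon(1+\gamma)$. Such pairs therefore have total $y$-value at most $W/(2(1+\gamma))$. By (2),
$$w(S)\ge\sum_{e\cap S\ne\emptyset}y_e\ge\gamma W/4.\tag{4}$$

Call a pair in $S$ *bad* if $z_e>\gamma\varepsilon$, and *good* otherwise. Writing $c(e)=y_e+(c(e)-y_e)$, we get
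$$\sum_{e\text{ bad}}c(e)\le W/2+W/\gamma\le2W/\gamma.\tag{5}$$
The vectors of a good pair are almost opposite:
$$\|v_f+v_g\|^2=8z_e-2(v_0\cdot v_f+v_0\cdot v_g)\le8\varepsilon(1+2\gamma).\tag{6}$$

### 5.3 Rounding

Define $t>0$ by $t^2=8\varepsilon(1+\gamma)(1+2\gamma)L$. Let $\xi$ be a standard Gaussian vector, and consider
$$Z=\{f\in S:\ \xi\cdot v_f\ge t\}.$$
Each fact of $S$ lies in $Z$ with the same probability $p$. We have
$$t^2/2\le(\ell-5\ln\ell)(1+5\gamma)\le\ell-5\ln\ell+5,$$
so the Gaussian tail estimate gives
$$p=\Omega(e^{-t^2/2}/t)=\Omega(\ell^{4.5}/L).\tag{7}$$

If a good pair $\{f,g\}$ lies in $Z$, then $\xi\cdot(v_f+v_g)\ge2t$. By (6), this has probability at most
$$\theta:=\exp\Big(-\frac{t^2}{4\varepsilon(1+2\gamma)}\Big)=k^{-2-2\gamma}.$$

The numbers $t$, $p$ and $\theta$ depend only on $k$. Bounded independence can therefore replace the Gaussian vector, as in [19]. Appendix B proves the following statement.

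**Lemma 10.** *Fix $t,\eta>0$. Given the Gram matrix of unit vectors $(v_f)_{f\in S}$, we can compute in polynomial time a list of subsets of $S$ with the following property. For all $f,g\in S$, possibly equal, the fraction of listed subsets that contain $f$ and $g$ is within $\eta$ of $\Pr[\xi\cdot v_f\ge t,\ \xi\cdot v_g\ge t]$.*

Take $\eta=\min(p/2,\theta)$, and let $Z$ now be a uniformly random member of the list. Each fact of $S$ lies in $Z$ with probability between $p/2$ and $2p$. Each good pair lies in $Z$ with probability at most $2\theta$. With (4) and (5), this gives
$$\mathbb E\,w(Z)\ge\frac{\gamma pW}8,\qquad\mathbb E\,C(Z)\le\frac{4pW}\gamma,\qquad\mathbb E\,Q_\beta(Z)\le\theta\,w(\beta)^2.$$
By Jensen's inequality,
$$\mathbb E\sum_\beta\sqrt{8Q_\beta(Z)}\le3\sqrt\theta\,kW=3k^{-\gamma}W.$$

Apply Lemma 9 with $r=\gamma^2/2^{13}$ to every listed subset, and return the best result $E$. Then
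$$w(E)-c(E)\ge r\Big(\frac{\gamma p}{16}-6k^{-\gamma}\Big)W=\Omega(\ell^{1.5}/L)\,W,$$
by (7) and because $k^{-\gamma}=e^{-L/\lceil\ell\rceil}=o(1/L)$. Since $\varepsilon\le\ell/(4L)$, this is at least $2\varepsilon W$ for large $k$. Hence
$$\operatorname{cost}(E)\le(1-2\varepsilon)W\le(2-4\varepsilon)\operatorname{opt}.$$

Together with (3), the ratio is at most $2-4\varepsilon+12\varepsilon^2$ in both cases. For large $k$, this is at most $2-(\ell-6\ln\ell)/L$, which proves Theorem 7. ∎

## 6 Hardness of Approximation

A *$k$-conjunction instance* $\Psi$ consists of disjoint sets $V_1,\dots,V_k$ of Boolean variables and a nonempty list of *terms*. Each term is a conjunction of $k$ literals, the $i$th of which is over $V_i$. Let $\operatorname{val}(\Psi)$ be the largest fraction of terms satisfied by one assignment.

Our starting point is the following gap. It comes from a standard long-code reduction, given in Appendix C.

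**Lemma 11.** *Under the UGC, for every sufficiently large $k$ it is NP-hard to distinguish*
$$\operatorname{val}(\Psi)\ge\frac12-\frac{\ln\ln k}{4\ln k}\qquad\text{from}\qquad\operatorname{val}(\Psi)\le\frac1{10\ln k}.$$

The main step fits almost $2^n$ literals into $n$ attributes, and it needs no complexity assumption. Let $\operatorname{con}(D)$ be the largest fraction of the facts of $D$ that form a consistent subset under $\Delta_n^*$.

**Theorem 12.** *Fix a sufficiently large $n$, and let $k=\lfloor2^{n-n^{3/4}}\rfloor$. Given a $k$-conjunction instance $\Psi$, we can construct in polynomial time a database $D$ over $R(A_1,\dots,A_{n-1},B)$ with*
$$\operatorname{val}(\Psi)\le\operatorname{con}(D)\le\operatorname{val}(\Psi)+3/n^2.$$

*Proof of part 2 of Theorem 3.* Give all facts and FDs weight 1. Deleting a fact that takes part in a violation never increases the cost. Hence $\operatorname{opt}=(1-\operatorname{con}(D))|D|$, which is also the cost of a cardinality repair.

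With $L=\ln k$ and $\ell=\ln L$, Lemma 11 and Theorem 12 give a gap of
$$\frac{1-1/(10L)-3/n^2}{1/2+\ell/(4L)}\ge2-\frac{\ell+1/5}L-\frac6{n^2}.$$
Here $L=(1-O(n^{-1/4}))\,n\ln2$ and $\ell\le\ln(n\ln2)<\ln n-1/3$. So the gap is at least $2-(\log n)/n+\Omega(1/n)$. ∎

The rest of the section proves Theorem 12. We use the parameters
$$a=\lfloor n/2\rfloor,\qquad t=\lceil n^{2/3}\rceil,\qquad u=a+t,\qquad h=a-1.$$

### 6.1 A Sparse Sharing Scheme

We will spread a secret over $u$ attributes, so that any $a$ of them determine it and any $h-t$ of them are uniformly random. In addition, each random choice must affect only a few attributes.

**Lemma 13.** *For large $n$, there are a prime field $\mathbb F$, a matrix $M\in\mathbb F^{u\times h}$ and a vector $\sigma\in\mathbb F^u$ such that:*

1. *every column of $M$ has at most $\ln^2n$ nonzero entries;*
2. *any $h-t$ rows of $M$ are linearly independent;*
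3. *for every set $X$ of $a$ rows, the restriction $\sigma_X$ is outside the column space of $M_X$.*

*Proof.* Mark each position of the matrix independently with probability $12(\ln n)/h$. A column has $O(\ln n)$ marks in expectation. By the Chernoff bound, with probability $1-o(1)$ no column has more than $\ln^2n$ marks.

Suppose that some $v\le h-t$ rows have marks in fewer than $v$ columns. Then there is an unmarked $v\times v'$ submatrix, where $v'=h-v+1>t$. Let $s=\min(v,v')$.

Since $u-v=v'+t<2v'$, there are at most $\binom uv\binom h{v'}\le n^{2s}n^s$ such submatrices. Since $\max(v,v')\ge h/2$, each is unmarked with probability at most $n^{-6s}$. Summing over $v$, the supposition has probability at most $n^{-2}$.

Fix a marking that avoids both events. By Hall's theorem, any $h-t$ rows can be matched to distinct columns through marked positions. Put indeterminates in the marked positions and zeros elsewhere. Then every set of $h-t$ rows has a maximal minor that is a nonzero polynomial. Over a large enough prime field, some substitution makes all these minors nonzero. This gives (1) and (2).

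For (3), the matrix $M_X$ has only $a-1$ columns. A random $\sigma$ therefore fails for a given $X$ with probability at most $1/|\mathbb F|$, and it suffices to take $|\mathbb F|>2^n$. ∎

We also need many sets of attributes with small overlaps. Let $I=[k]\times[n^3]$. There are sets $U_\iota\subseteq\{A_1,\dots,A_{n-1}\}$, for $\iota\in I$, with
$$|U_\iota|=u\qquad\text{and}\qquad|U_\iota\cap U_{\iota'}|\le u-2t-1=h-t\quad\text{for }\iota\ne\iota'.\tag{8}$$
Indeed, there are $\binom{n-1}u\ge2^{n-1}n^{-t-1}$ candidates, and choosing one excludes at most $n^{4t}$. A greedy choice gives at least $2^{n-1}n^{-5t-1}$ sets, which exceeds $kn^3$ for large $n$.

Let $\mathcal X$ consist of the subsets of $\{A_1,\dots,A_{n-1}\}$ that have size at least $a$ and are contained in no $U_\iota$. The full set is one of them. All these objects depend only on $n$.

### 6.2 The Database

Let $\Omega=\mathbb F^d$, where $d$ is just large enough to encode the tuples below as distinct elements of $\Omega$. Thus $|\Omega|$ is polynomial in the size of $\Psi$. Generate a random fact as follows, making all choices uniformly and independently.

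1. Choose an index $T$ in the list of terms and a *color* $b\in[n^2]$. For each $\iota=(i,j)\in I$, choose a color $b_\iota\ne b$, and define the *secret*
$$s_\iota=\begin{cases}(x,b,b_\iota)&\text{if the $i$th literal of term $T$ is }x,\\(x,b_\iota,b)&\text{if it is }\neg x.\end{cases}$$
2. For each $\iota$, choose $r_\iota\in\Omega^h$. Deal the $u$ entries of $Mr_\iota+\sigma s_\iota\in\Omega^u$, in order, to the attributes of $U_\iota$.
3. For each $X\in\mathcal X$, deal one element of $\Omega$ to each attribute of $X$, uniformly subject to their sum being the encoding of $(T,b)$.

The dealt elements are called *shares*. The value of each $A$-attribute is the list of its shares, in a fixed order. The value of $B$ is $b$. Let $D$ be the set of all facts that can be generated. Since $n$ is fixed, $D$ can be listed in polynomial time.

By Lemma 13(3), any $a$ attributes of $U_\iota$ determine $s_\iota$. Together with step 3, this shows that a fact determines the whole outcome of step 1. Given that outcome, the shares are uniform on a coset of a fixed subspace. Hence the random fact is uniform on $D$.

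### 6.3 Correctness

**From an assignment to a consistent subset.** Fix an assignment, and keep the facts whose terms it satisfies. Suppose that two kept facts agree on a set $X$ of $a$ of the $A$-attributes.

If $X\in\mathcal X$, they have the same color by step 3. Otherwise $X\subseteq U_\iota$ for some $\iota=(i,j)$, and they have the same secret $s_\iota$. Their $i$th literals are then over the same variable. Both literals are true, so they are equal. The two colors therefore occupy the same position of $s_\iota$, and they are equal too.

The kept facts are thus consistent, and $\operatorname{con}(D)\ge\operatorname{val}(\Psi)$.

**From a consistent subset to an assignment.** Let $E\subseteq D$ be consistent. Fix $\iota=(i,j)$ and a secret $s=(x,b^+,b^-)$, where $x\in V_i$ and $b^+\ne b^-$. Call $f[U_\iota]$ the *view* of a fact $f$.

Condition on any outcome of step 1 with $s_\iota=s$. The view then consists of $Mr_\iota+\sigma s$ and of *foreign* shares, which come from the other indices $\iota'$ and from the sets $X\in\mathcal X$. The foreign shares are uniform and independent, and they are independent of $r_\iota$. For $\iota'$, this follows from (8) and Lemma 13(2). For $X$, it holds because $X\not\subseteq U_\iota$.

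Consequently, the view has a distribution $\mu_{\iota,s}$ that depends only on $\iota$ and $s$. It is the image of a product space with $h+u\le2n$ coordinates: the $h$ entries of $r_\iota$, and one list of foreign shares for each attribute. By Lemma 13(1), changing one coordinate changes at most $\ln^2n$ attributes.

For $\lambda\in\{x,\neg x\}$, let $P_\lambda$ be the set of views of the facts in $E$ that have secret $s_\iota=s$ and $i$th literal $\lambda$.

**Lemma 14.** *At least one of $P_x$ and $P_{\neg x}$ has $\mu_{\iota,s}$-measure at most $n^{-2}$.*

*Proof.* On a product space with $K$ coordinates, a function that is 1-Lipschitz for the Hamming distance deviates from its mean by $\tau$ or more, in a given direction, with probability at most $e^{-2\tau^2/K}$ [20]. Apply both directions to the distance from a set. It follows that two sets of measure greater than $\delta$ contain points at distance at most $\sqrt{2K\ln(1/\delta)}$.

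Suppose that both measures exceed $n^{-2}$. Taking preimages in the product space, we find a view in $P_x$ and a view in $P_{\neg x}$ that differ in at most $3\sqrt{n\ln n}\cdot\ln^2n\le t$ attributes. The corresponding facts of $E$ agree on at least $u-t=a$ attributes. Their colors are $b^+$ and $b^-$, so they violate $\Delta_n^*$, a contradiction. ∎

For each $(\iota,s)$, fix one literal whose set has measure at most $n^{-2}$, and call it the *loser* of $(\iota,s)$. The loser may depend on the colors. We use the $n^3$ copies to remove this dependence.

Let $x\in V_i$. Say that a literal over $x$ *mostly loses* at $(b^+,b^-)$ if it is the loser of $((i,j),(x,b^+,b^-))$ for at least half of the indices $j$. At every ordered pair of distinct colors, at least one of the two literals mostly loses.

Call a color $b$ *safe for $x$* if $x$ mostly loses at no pair $(b,b')$. Call it *safe for $\neg x$* if $\neg x$ mostly loses at no pair $(b',b)$. A safe color for $x$ and a safe color for $\neg x$ cannot be distinct. So one of the two literals has at most one safe color, and we make that literal false. This defines an assignment.

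Now condition the random fact on a term $T$ that this assignment does not satisfy. Let its $i$th literal $\lambda$ be false.

- The color $b$ is safe for $\lambda$ with probability at most $n^{-2}$.
- If $b$ is not safe, there are a color $b'$ and at least $n^3/2$ indices $j$ such that the choice $b_{(i,j)}=b'$ makes $\lambda$ the loser of $((i,j),s_{(i,j)})$. None of these choices occurs with probability at most $(1-n^{-2})^{n^3/2}\le n^{-2}$.
- Given an outcome of step 1 in which one of them occurs, the fact can lie in $E$ only if its view for that index lies in $P_\lambda$. This has probability at most $n^{-2}$.

So $E$ contains at most a $3/n^2$ fraction of the facts of each unsatisfied term. It follows that $|E|/|D|\le\operatorname{val}(\Psi)+3/n^2$, which proves Theorem 12. ∎

## 7 Conclusions and Open Problems

Every fixed set of soft FDs has an approximation ratio below 2. Under the UGC and $\mathrm P\ne\mathrm{NP}$, the best ratio that holds for all FD sets over $n$ attributes is $2-(1+o(1))(\log n)/n$. The lower bound already holds for cardinality repairs. To this precision, softness therefore does not make the worst case harder.

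**Open problems.** Theorem 3 concerns the worst FD set, and its proof needs very large $n$. The following questions remain.

- What is the best ratio for a specific small FD set, such as $\{A\to B,B\to C\}$?
- Is the term of order $(\log\log n)/n$ in Theorem 3 necessary?
- Does Theorem 7 hold when $k$ is the largest number of pairwise incomparable left-hand sides?

## A Details for Section 3

*Proof of Lemma 4.* By linear programming, minimize
$$\sum_fw_f(1-x_f)+\sum_{\{f,g\}}c(\{f,g\})(x_f+x_g-1)^+\qquad\text{over }x\in[0,1]^D.$$

We first make the minimizer half-integral. Put $s_f=2x_f-1$. For a uniform $\tau\in(0,1)$, replace each $s_f$ by $\operatorname{sign}(s_f)\,[\,|s_f|>\tau\,]$. This preserves expectations. The map is odd and nondecreasing, so it also preserves each inequality $s_f+s_g\ge0$ or $s_f+s_g\le0$. The expected objective is therefore unchanged. So one of the at most $|D|+1$ outcomes is a minimizer with values in $\{0,1/2,1\}$. Let $D_0$, $D_{1/2}$ and $D_1$ be its level sets.

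Let $y_e\in[0,c(e)]$ be optimal dual values, and let $d_f=\sum_{e\ni f}y_e$. Complementary slackness gives:

- $y_{\{f,g\}}=c(\{f,g\})$ if $x_f+x_g>1$, and $y_{\{f,g\}}=0$ if $x_f+x_g<1$;
- $d_f\ge w_f$ on $D_0$, $d_f=w_f$ on $D_{1/2}$, and $d_f\le w_f$ on $D_1$.

Replace an arbitrary subset $E$ by $E^\circ=D_1\cup(E\cap D_{1/2})$. In (1), the first sum does not increase, and the terms of the pairs inside $D_{1/2}$ do not change. Any other pair $e$ has $y_e=0$ if it is disjoint from $E^\circ$, and $y_e=c(e)$ if it is contained in $E^\circ$. Its term thus takes the least possible value, $y_e$. Hence some optimal subset has the form $D_1\cup E'$ with $E'\subseteq D_{1/2}$.

For $f\in D_{1/2}$, define
$$w'_f=w_f-\sum_{g\in D_1}c(\{f,g\})=\sum_{g\in D_{1/2}\setminus\{f\}}y_{\{f,g\}}.$$
With these weights, $D_{1/2}$ is a balanced instance. Its cost function $\operatorname{cost}'$ satisfies $\operatorname{cost}(D_1\cup E')=K+\operatorname{cost}'(E')$, where
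$$K=w(D_0)+c(D_1)+\sum_{f\in D_{1/2},\,g\in D_1}c(\{f,g\})\ge0.$$
Adding $D_1$ to an $\alpha$-approximate solution of the balanced instance gives an $\alpha$-approximate solution of the original one. ∎

## B Details for Section 5

*Proof of Lemma 10.* The vectors lie in $\mathbb R^d$ with $d=|S|$. For an integer $s$, take $s$-wise independent uniform signs $\zeta_{ij}$, for $i\le d$ and $j\le s$. For fixed $s$, they have an explicit sample space of size polynomial in $d$ [21]. Put $\xi'_i=s^{-1/2}\sum_j\zeta_{ij}$. For each sample point, list the set of $f$ with $\xi'\cdot v_f\ge t$, where $\xi'\cdot v_f-t$ is evaluated with additive error at most $1/s$.

We show that some $s$ depending only on $t$ and $\eta$ works. Otherwise, for every $s$ there is an input with vectors $v_s,v'_s$ whose error exceeds $\eta$. Pass to a subsequence on which $v_s\cdot v'_s$ converges to some $\rho$.

For fixed reals $a,b$, the variable $\xi'\cdot(av_s+bv'_s)$ is a linear combination of signs. Its coefficients are $O(s^{-1/2})$, and the sum of their squares tends to $a^2+b^2+2ab\rho$. Its first $s$ moments are the same as under full independence. By the central limit theorem and the sub-Gaussian tails of sums of independent signs, each moment tends to that of a centered normal variable with this variance.

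By the method of moments and the Cramér–Wold theorem, $(\xi'\cdot v_s,\xi'\cdot v'_s)$ converges in distribution to a pair of standard normal variables with correlation $\rho$. Errors of at most $1/s$ do not change the limit. The Gaussian pair $(\xi\cdot v_s,\xi\cdot v'_s)$ has the same limit, under which the boundary of $[t,\infty)^2$ has probability zero. So the two probabilities converge to the same number, a contradiction. ∎

## C Details for Section 6

We prove Lemma 11, following the scheme of [12, 13]. For a function $F$ on a product space, $\operatorname{Inf}_j(F)$ is the expected variance of $F$ when all coordinates but the $j$th are fixed. We need the following special case of a result of Mossel.

**Theorem 15 ([22, Theorem 1.14 and Proposition 1.15]).** *Let $\nu$ be a distribution on $\{0,1\}^2$ with full support and correlation coefficient $\rho\in(0,1)$. For every $\varepsilon'>0$ there is $\tau_0>0$ such that the following holds for all $N$. If $(z,x)\sim\nu^N$, and $F_1,F_2:\{0,1\}^N\to[0,1]$ satisfy $\min(\operatorname{Inf}_jF_1,\operatorname{Inf}_jF_2)\le\tau_0$ for all $j$, then*
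$$\mathbb E[F_1(z)F_2(x)]\ge\Pr[G_1\ge t_1,\ G_2\le t_2]-\varepsilon'.$$
*Here $G_1,G_2$ are standard normal variables with correlation $\rho$, and the thresholds satisfy $\Pr[G_1\ge t_1]=\mathbb EF_1(z)$ and $\Pr[G_2\le t_2]=\mathbb EF_2(x)$.*

Put $L=\ln k$ and $\ell=\ln L$. Choose a rational $\varepsilon$ with $\ell-1\le4\varepsilon L\le\ell-1/2$, and let $q=1/2-\varepsilon$. Define $\nu$ on pairs $(z,x)$ by
$$\nu(1,1)=q-k^{-2},\quad\nu(1,0)=k^{-2},\quad\nu(0,1)=\varepsilon+k^{-2},\quad\nu(0,0)=\tfrac12-k^{-2}.$$
The bit $x$ is uniform, and $\Pr[z=1]=q$. The correlation satisfies $0<\rho\le\sqrt{q/(1-q)}$, so $\rho^2/(1-\rho^2)\le1/(4\varepsilon)$. For a function $F$ on $\{0,1\}^N$, write $TF(z)=\mathbb E[F(x)\mid z]$.

Let $t=\sqrt{2\ell-6}$ and $p=\Pr[G_1\ge t]$. Then $p=O(e^{-\ell}/t)=o(1/L)$.

**Lemma 16.** *For large $k$, there is $\tau>0$, independent of $N$, such that every $F:\{0,1\}^N\to[0,1]$ with mean $1/2$ and $\max_j\operatorname{Inf}_j(TF)\le\tau$ satisfies $\mathbb E[(TF)^k]\le p+1/k$.*

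*Proof.* Let $\delta=L/k$ and $\Gamma=\Pr[G_1\ge t,\ G_2\le0]$. We first show that $\Gamma>3\delta p$.

To the right of $t$, a shift by $1/t$ reduces the normal density by a factor of at least $e$. So $\Pr[t\le G_1\le t+1/t]\ge p/2$. Given such a value of $G_1$, the probability of $G_2\le0$ is at least the normal tail at $s=(t+1/t)/(2\sqrt\varepsilon)$. Here
$$\frac{s^2}2\le\frac{2\ell-3}{2\ell-2}\,L\le L-\frac L{2\ell}.$$
Hence $\Gamma=p\cdot\Omega\big(e^{L/(2\ell)}/(k\sqrt L)\big)$, which exceeds $3\delta p$ for large $k$.

Take $\tau_0$ from Theorem 15 with $\varepsilon'=\delta p$, and let $\tau=\delta^2\tau_0$. Let $\psi$ be 0 below $1-2\delta$, 1 above $1-\delta$, and linear in between. Since $\psi$ is $(1/\delta)$-Lipschitz, all influences of $\psi(TF)$ are at most $\tau_0$.

Suppose that $\mathbb E\,\psi(TF)>p$. Scale $\psi(TF)$ down to a function $F_1$ of mean $p$. As $F_1$ vanishes unless $TF\ge1-2\delta$, we have $\mathbb E[F_1(z)(1-F(x))]\le2\delta p$. But Theorem 15 bounds this expectation below by $\Gamma-\delta p>2\delta p$.

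Therefore $\mathbb E\,\psi(TF)\le p$, and $\mathbb E[(TF)^k]\le p+(1-\delta)^k\le p+1/k$. ∎

*Proof of Lemma 11.* In terms of the Fourier coefficients of $F$ under the uniform measure,
$$\operatorname{Inf}_j(TF)=\sum_{J\ni j}\rho^{2|J|}\widehat F(J)^2.$$
This quantity is convex in $F$. For $F$ with values in $[0,1]$, it is at most 1, and its sum over $j$ is at most $K=\max_{d\ge1}d\rho^{2d}$. Choose $\eta<\min\{k^{-2},\tau^2/(4kK)\}$, and take a left-regular unique game for this $\eta$.

*The instance.* The literals in position $i$ are the triples $(i,v,s)$, where $v$ is a right vertex and $s\in\{0,1\}^N$. Negating a literal complements $s$.

To generate a term, choose a uniform left vertex $u$, and choose $z\in\{0,1\}^N$ from its marginal under $\nu^N$. Independently for each $i\in[k]$, choose a uniform edge $e_i=(u,v_i)$ and a string $x^i$ from the conditional distribution given $z$. The term is
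$$\bigwedge_{i=1}^k\,(i,\ v_i,\ x^i\circ\pi_{e_i}).$$
All probabilities have a common denominator of polynomial magnitude. So we can list the terms with the corresponding multiplicities in polynomial time.

*Completeness.* Suppose that a labeling $\Lambda$ satisfies a $1-\eta$ fraction of the edges. Make $(i,v,s)$ true exactly when $s_{\Lambda(v)}=1$. A term is satisfied if all its edges are satisfied and $x^i_{\Lambda(u)}=1$ for all $i$. This has probability at least
$$q-k\cdot k^{-2}-k\eta\ge\frac12-\frac\ell{4L}.$$

*Soundness.* Suppose that the game has value at most $\eta$, and fix an assignment. Let $F_v(s)$ be the fraction of positions $i$ for which $(i,v,s)$ is true, and let
$$F_u(x)=\mathbb E_{e=(u,v)}F_v(x\circ\pi_e).$$
These functions have mean $1/2$, since complementary strings represent opposite literals. Given $u$ and $z$, the $k$ literals are independent. By the inequality of arithmetic and geometric means, the fraction of satisfied terms is at most $\mathbb E_u\mathbb E_z[(TF_u(z))^k]$.

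Call $u$ *influential* if $\operatorname{Inf}_j(TF_u)>\tau$ for some $j$, and label it with such a $j$. By convexity, at least a $\tau/2$ fraction of its edges $e=(u,v)$ have $\operatorname{Inf}_{\pi_e^{-1}(j)}(TF_v)\ge\tau/2$. Each $TF_v$ has at most $2K/\tau$ coordinates with influence at least $\tau/2$. Label $v$ with a random one of these if there is any, and label all remaining vertices arbitrarily.

If at least a $1/k$ fraction of the left vertices were influential, this labeling would satisfy at least a $\tau^2/(4kK)>\eta$ fraction of the edges in expectation. So fewer than a $1/k$ fraction are influential. By Lemma 16, the assignment satisfies at most a $p+2/k$ fraction of the terms, which is at most $1/(10L)$ for large $k$. ∎
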